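# A folk theorem with a sharp threshold for linearly solvable mean field games with unbounded local coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $N$-player games behind linearly solvable mean field games (MFGs) with local congestion are studied. The players move on a torus, with a drift, independent nondegenerate noises and a quadratic input cost. The congestion cost is nondecreasing, unbounded and of polynomial growth. It is mollified at a scale $\varepsilon$ that tends to zero no faster than a small power of $1/N$, and $\Gamma$ denotes its largest value. For closed-loop $\delta$-Nash equilibria with $\delta\to0$ and $\delta\ge N^{-\theta}$, $\theta<1$, a sharp transition occurs at time $T-\Gamma^{-1}\log(1/\delta)$. After this time, every such equilibrium asymptotically follows the mollified MFG. Before it, the population can have arbitrary distributions at any finitely many positive times, although the MFG has a unique solution. The exact feedback equilibrium is nevertheless proved to converge to that solution in the same range of $\varepsilon$.

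## 1. Introduction

A mean field game (MFG) is solved in order to predict the equilibria of a game with many players [2]. When the input cost matches the noise, the Cole–Hopf transformation linearizes each of the two MFG equations [3, 12]. Inoue, Ito, Kashiwabara, Saito and Yoshida [1] start from an $N$-player game with a drift and construct a convergent scheme for the resulting *linearly solvable* MFG. Their analysis requires a smoothing coupling, while their experiments use the capped local congestion cost $L_1\min\{m,L_2\}$. Iterative methods for local couplings have since been analyzed by Nakamura and Saito [4]. We ask whether the solution computed with a local cost describes the $N$-player game, and what role the cap plays.

For smoothing couplings this question is well understood. Cardaliaguet, Delarue, Lasry and Lions [5] proved convergence of the exact feedback equilibrium under monotonicity. Lacker [6] proved that all approximate closed-loop equilibria accumulate at weak MFG equilibria, for compact input sets and bounded continuous data. For a local coupling mollified at scale $\varepsilon$, Cardaliaguet [7] proved convergence of the exact equilibrium in dimension $n$ when $\varepsilon=(\log N)^{-\beta}$ and $\beta<1/(6n(2n+15))$. He assumes a globally Lipschitz Hamiltonian and coupling, which excludes quadratic input costs. In the opposite direction, Flandoli, Ghio and Livieri [8] construct approximate equilibria from a local MFG.

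Let $\Gamma$ be the largest congestion cost per unit time. Our contributions are as follows.

1. **A folk theorem.** Suppose that the congestion cost is unbounded and that $\varepsilon\to0$ no faster than a small power of $1/N$. Then arbitrary distributions at times $0<t_1<\dots<t_K<T$ are produced by closed-loop strategies whose Nash error is at most $\varepsilon^{-C}/N+e^{-(T-t_K-o(1))\Gamma}$ (Theorem 3.1). Thus the conclusion of [6] fails for local couplings, despite monotonicity, nondegenerate noise and a finite horizon.

2. **The exponent is sharp.** A profile whose Nash error is at most $\delta$ follows the mollified MFG on $[t_0,T]$ once $\delta$ and $\varepsilon^{-C}/N$ are small compared with $e^{-(T-t_0)\Gamma}$ (Theorem 3.2). This is the exponential factor in the lower bound for the Cole–Hopf variable in [1].

3. **The exact equilibrium still converges.** This is proved for quadratic input costs, couplings of any polynomial growth, and $\varepsilon\ge N^{-\beta}$ with a small $\beta>0$ (Theorem 3.3). The range of $\varepsilon$ is polynomial in $N$, whereas that of [7] is logarithmic.

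The first result uses trigger strategies, a classical device. Radner [9] used them for approximate equilibria on a finite horizon. They are known to obstruct mean field limits in discrete games where a deviation is observed [10], and in ergodic differential games [11]. The other two results use the Lasry–Lions monotonicity argument and Lacker's idea [6] of weighting the players by mutually orthogonal likelihood ratios. The new step is to stop each ratio at a fixed level and to pay for the stopped part with the entropy contained in the input cost.

Section 2 describes the games, and Section 3 states the results. Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes.

**Notation.** We set $\Omega=\mathbb R^n/\mathbb Z^n$ with $n\ge1$. The set of probability measures on $\Omega$ is $\mathcal P(\Omega)$, and $\mathbf d_1$ is the Wasserstein distance. We write $\langle\nu,\varphi\rangle=\int\varphi\,d\nu$ and
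$$\|\nu\|_*^2=\sum_{\xi\in\mathbb Z^n}(1+|\xi|^2)^{-n-2}|\hat\nu(\xi)|^2,$$
so that $|\langle\nu,\varphi\rangle|\le C\|\nu\|_*\|\varphi\|_{C^{n+2}}$. The constants $C,c>0$ depend only on the data in Assumption 2.1 and on $n,T$. Since $\varepsilon\le1/2$ throughout, constant factors can be absorbed in $\varepsilon^{-C}$.

The relative entropy is $H(Q|P)$. Its restriction to the history up to a stopping time $\rho$ is $H_\rho(Q|P)$. We use the standard inequalities
$$E_Q\Phi\le H(Q|P)+\log E_Pe^{\Phi},\tag{1.1}$$
$$H(Q|P)\ge Q(A)\Big(\log\frac{Q(A)}{P(A)}-1\Big),\qquad Q(A)\le\frac{H(Q|P)+\log2}{\log(1/P(A))}.\tag{1.2}$$
We also use McDiarmid's inequality [15]. If a function $X$ of $N$ independent variables changes by at most $C/N$ when one variable is changed, then $P(X\ge EX+r)\le e^{-cNr^2}$.

## 2. Review of the many-player game and its mean field limit

The states of the players obey
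$$dx_i=\{f(x_i)+a_i\}\,dt+dw_i,\qquad i=1,\dots,N.$$
The $w_i$ are independent Wiener processes, and the initial states are independent with density $m_0$. Let $\mu_t=N^{-1}\sum_j\delta_{x_j(t)}$. Player $i$ minimizes
$$J_i=E\Big[\int_0^T\Big\{\tfrac12|a_i|^2+h(x_i)+G[\mu_t](x_i)\Big\}dt+v_T(x_i(T))\Big].$$
As in [7], the congestion cost is
$$G[\mu]=\eta_\varepsilon*\gamma(\eta_\varepsilon*\mu),\qquad\eta_\varepsilon=\varepsilon^{-n}\eta(\cdot/\varepsilon),\quad0<\varepsilon\le\tfrac12 .$$
This is the nondegenerate linearly solvable setting of [1], in units in which the Cole–Hopf variable is $e^{-v}$. The following assumption is in force throughout.

**Assumption 2.1.**

1. The functions $f,h,v_T,m_0$ are smooth, and $m_0$ is a positive probability density.
2. The function $\eta$ is a smooth even probability density supported in $\{|x|\le1/2\}$.
3. The function $\gamma:[0,\infty)\to[0,\infty)$ is nondecreasing, $\gamma(0)=0$, and $|\gamma(a)-\gamma(b)|\le C(1+a+b)^q|a-b|$ for some $q\ge0$.

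We define
$$\Gamma=\Gamma_\varepsilon=\max_{\mu\in\mathcal P(\Omega)}\|G[\mu]\|_\infty .$$
If $\gamma$ is unbounded, then $\Gamma\ge\int\eta\,\gamma(\varepsilon^{-n}\eta)\to\infty$ as $\varepsilon\to0$. On $[0,\|\eta_\varepsilon\|_\infty]$, the function $\gamma$ is nondecreasing and $\varepsilon^{-C}$-Lipschitz. Hence
$$\|G[\mu]\|_{C^{n+4}}\le\varepsilon^{-C},\qquad\|G[\mu]-G[\mu']\|_\infty\le\varepsilon^{-C}\|\mu-\mu'\|_*,\tag{2.1}$$
$$\|G[\mu]-G[\mu']\|_\infty^2\le\varepsilon^{-C}\langle\mu-\mu',G[\mu]-G[\mu']\rangle.\tag{2.2}$$

A *closed-loop strategy* is a bounded, progressively measurable functional of the paths of all players. No common bound is imposed on the strategies. By Girsanov's theorem, each profile $a=(a_1,\dots,a_N)$ determines a unique law, and all these laws are equivalent. The *Nash error* of a profile is
$$\mathcal E(a)=\max_i\Big\{J_i(a)-\inf_{a_i'}J_i(a_i',a_{-i})\Big\}.$$
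We call $a$ a *$\delta$-Nash equilibrium* if $\mathcal E(a)\le\delta$.

The MFG equations with coupling $g_t$ are
$$\begin{aligned}-\partial_tv&=\tfrac12\Delta v+f\cdot\nabla v-\tfrac12|\nabla v|^2+h+g_t,\qquad v(\cdot,T)=v_T,\\ \partial_tm&=\tfrac12\Delta m-\nabla\cdot\{(f-\nabla v)m\}.\end{aligned}\tag{2.3}$$
The *local MFG* has $g_t=\gamma(m_t)$ and initial density $m_0$. The *mollified MFG* has $g_t=G[m_t]$. The next two propositions are proved in the Appendix.

**Proposition 2.1.** The local MFG has a unique classical solution $(\bar v,\bar m)$. The functions $\nabla\bar v$ and $\bar m$ are Lipschitz in $x$, uniformly in $t$. In particular,
$$\|G[\bar m_t]-\gamma(\bar m_t)\|_\infty\le C\varepsilon.\tag{2.4}$$

**Proposition 2.2.** The mollified MFG started from $\mu\in\mathcal P(\Omega)$ at time $t$ has a unique solution $(v^{t,\mu},m^{t,\mu})$. The function $U(x,t,\mu)=v^{t,\mu}(x,t)$ is continuous, and $v^{t,\mu}(\cdot,s)=U(\cdot,s,m_s^{t,\mu})$. Moreover,
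$$\|U(\cdot,t,\mu)\|_{C^{n+2}}\le\varepsilon^{-C},\qquad\|v^{t,\mu}-v^{t,\mu'}\|_\infty\le\varepsilon^{-C}\|\mu-\mu'\|_*^{1/2},\tag{2.5}$$
$$\langle\mu-\mu',U(\cdot,t,\mu)-U(\cdot,t,\mu')\rangle\ge0,\tag{2.6}$$
$$\int_0^T\langle m_t^{0,m_0},|\nabla v^{0,m_0}-\nabla\bar v|^2\rangle\,dt\le C\varepsilon.\tag{2.7}$$

We measure the distance of a profile from mean field play by
$$\mathcal D(a)=\frac1N\sum_iE\int_0^T|a_i+\nabla\bar v(x_i,t)|^2dt,$$
$$\mathcal D_{t_0}(a)=\frac1N\sum_iE\int_{t_0}^T|a_i+\nabla v^{t_0,\mu_{t_0}}(x_i,t)|^2dt .$$
Let $\bar x_i$ use the input $-\nabla\bar v$, with the same noise and initial state as $x_i$. Gronwall's lemma gives $N^{-1}\sum_iE\sup_t|x_i-\bar x_i|^2\le C\mathcal D(a)$. Thus $\mathcal D\to0$ implies $\mu_t\to\bar m_t$ as $N\to\infty$.

## 3. Main results

### 3.1 Approximate equilibria

**Theorem 3.1 (folk theorem).** Suppose that $\gamma$ is unbounded. There are $\beta,C>0$ with the following property. Let $0<t_1<\dots<t_K<T$, let $\varrho_1,\dots,\varrho_K\in\mathcal P(\Omega)$, and let $\kappa>0$. Then there is $\varepsilon_0>0$ such that, whenever $N^{-\beta}\le\varepsilon\le\varepsilon_0$, some closed-loop profile $a$ satisfies
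$$\mathcal E(a)\le\frac{\varepsilon^{-C}}N+e^{-(T-t_K-\kappa)\Gamma},\qquad\max_kE\,\mathbf d_1(\mu_{t_k},\varrho_k)\le\kappa .$$

**Theorem 3.2.** For all $N$, $\varepsilon$ and $t_0\in[0,T)$, every closed-loop profile satisfies
$$\mathcal D(a)\le C\varepsilon+Ce^{T\Gamma}\mathcal E(a)+\varepsilon^{-C}\big(e^{T\Gamma}/N\big)^{1/2},\tag{3.1}$$
$$\mathcal D_{t_0}(a)\le Ce^{(T-t_0)\Gamma}\mathcal E(a)+\varepsilon^{-C}\big(e^{(T-t_0)\Gamma}/N\big)^{1/2}.\tag{3.2}$$

The exponents in the two theorems agree, which locates the transition.

**Corollary 3.1.** Suppose that $\gamma$ is unbounded, and let $\theta\in(0,1)$. There is $\beta>0$ such that the following holds. Let $\varepsilon_N,\delta_N\to0$ with $\varepsilon_N\ge N^{-\beta}$ and $\delta_N\ge N^{-\theta}$, and suppose that
$$\frac{\log(1/\delta_N)}{\Gamma_{\varepsilon_N}}\to\tau\in[0,\infty].$$

1. If $\tau>T$, then $\mathcal D\to0$ along every sequence of $\delta_N$-Nash equilibria.
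2. If $t_0\in[0,T)$ and $t_0>T-\tau$, then $\mathcal D_{t_0}\to0$ along every such sequence.
3. If $0<t_1<\dots<t_K<T-\tau$ and $\varrho_1,\dots,\varrho_K\in\mathcal P(\Omega)$ are arbitrary, then for large $N$ there are $\delta_N$-Nash equilibria along which $\mu_{t_k}\to\varrho_k$ in probability for every $k$.

### 3.2 Exact equilibria

For $\mathbf x\in\Omega^N$, let $\mu_{\mathbf x}$ be its empirical measure. The *Nash system* is
$$-\partial_tu_i-\sum_j\big\{\tfrac12\Delta_ju_i+f(x_j)\cdot\nabla_ju_i\big\}+\tfrac12|\nabla_iu_i|^2+\sum_{j\ne i}\nabla_ju_j\cdot\nabla_ju_i=h(x_i)+G[\mu_{\mathbf x}](x_i),\tag{3.3}$$
with $u_i(\mathbf x,T)=v_T(x_i)$. A classical solution gives the exact equilibrium $a_i^*=-\nabla_iu_i$.

The quadratic terms equal $\sum_j\nabla_ju_j\cdot\nabla_ju_i-\frac12|\nabla_iu_i|^2$. This is the Bensoussan–Frehse structure, under which such systems are globally solvable [13, 14]. Our proofs do not use the existence theory.

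**Theorem 3.3.** There is $\beta>0$ such that, for $N^{-\beta}\le\varepsilon\le1/2$, every classical solution of (3.3) satisfies
$$\max_i\sup_{\mathbf x,t}|u_i(\mathbf x,t)-U(x_i,t,\mu_{\mathbf x})|\le N^{-1/13},\qquad\mathcal D(a^*)\le C\varepsilon .$$

**Remark 3.1.** The threat used in Theorem 3.1 is almost never carried out, and it need not be optimal to carry it out. The proof of Theorem 3.3 uses optimality from every configuration, however unlikely. This accounts for the different conclusions.

## 4. Proof of theorems

### 4.1 Construction of approximate equilibria

Each player is assigned a target at each time $t_k$. The first player to miss a target is surrounded by all the others until time $T$.

*Proof of Theorem 3.1.* We may assume $\kappa<1/2$.

**Step 1: the tests.** Since $m_0$ has no atoms, there are Borel maps $X_k:\Omega\to\Omega$ that push $m_0$ forward to $\varrho_k$. A path $x$ *fails test $k$* if $|x(t_k)-X_k(x(0))|>\kappa/2$. Let $A$ be the set of paths that fail no test, and define $A'\subset A$ in the same way with $\kappa/4$.

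Let $R^0$ be the law of one player with zero input, and let $R^0_y$ be that law given $x(0)=y$. The transition densities are continuous and positive. Hence $R^0_y(A')\ge p>0$, where $p$ does not depend on $y$, $N$ or $\varepsilon$.

For $\zeta\in(0,\kappa/4)$, take a smooth $\chi:\Omega\to[\zeta,1]$ that equals $1$ for $|x|\le\kappa/2-\zeta$ and equals $\zeta$ for $|x|\ge\kappa/2$. Set
$$W(x)=\prod_k\chi\big(x(t_k)-X_k(x(0))\big).$$
Then $W=1$ on $A'$, $W\le\zeta$ outside $A$, and $R^0(A\cap\{W<1\})\to0$ as $\zeta\to0$. For a continuous flow $m$ of probability measures, define
$$\mathcal C_m(x)=\int_0^T(h+G[m_t])(x(t))\,dt+v_T(x(T)),$$
$$Z(y)=E_{R^0_y}\big[We^{-\mathcal C_m}\big],\qquad dR=\frac{We^{-\mathcal C_m}}{Z(x(0))}\,dR^0 .$$

**Step 2: passing the tests is cheap.** We claim that, for small $\varepsilon$,
$$Z(y)\ge e^{-\kappa\Gamma/2}\quad\text{for all }y,m,\zeta.\tag{4.1}$$
We have $G[\mu](x)\le\gamma\big(\|\eta_\varepsilon\|_\infty\,\mu(B_\varepsilon(x))\big)$, and the argument of $\gamma$ has integral at most $C$ in $x$. For every $\ell>0$ it follows that $G[\mu]\le\gamma(\ell)$ outside a set of measure $C/\ell$. The transition density is bounded at times $t\ge s>0$. Jensen's inequality on $A'$ therefore gives
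$$-\log Z(y)\le C+\log\frac1p+\frac1p\Big\{T\gamma(\ell)+\Gamma\Big(s+\frac{C_s}\ell\Big)\Big\}.$$
Choose $s$ small and then $\ell$ large. Since $\Gamma\to\infty$, we obtain (4.1).

The map from $m$ to the time marginals of $R$ is continuous. Its image is equicontinuous, because $dR/dR^0\le Ce^{\kappa\Gamma/2}$. By Schauder's theorem we may fix $m$ so that it is the flow of marginals of $R$.

By Doob's transformation, $R$ is generated by the feedback $\hat a=\nabla\log\psi$. Here $\psi$ solves the linear backward equation with potential $h+G[m_t]$ and terminal value $e^{-v_T}$, and it is multiplied by $\chi(\cdot-X_k(x(0)))$ at each $t_k$. Since $\chi$ is smooth and positive, $\hat a$ is bounded. With $J_*=-\langle m_0,\log Z\rangle$, we have
$$H(R|R^0)+E_R\mathcal C_m=J_*+E_R\log W\le J_*,\qquad R(A^c)\le C\zeta e^{\kappa\Gamma/2}.\tag{4.2}$$

**Step 3: the threat.** By translation invariance, $G[\mu](0)=\Gamma$ for some $\mu$. Sample $N-1$ points $z_l$ independently from $\mu$. By (2.1), for small $\beta$ some sample satisfies
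$$G\Big[\frac1N\Big(\delta_0+\sum_l\delta_{z_l}\Big)\Big](0)\ge\Gamma-\varepsilon^{-C}N^{-1/2}\ge\Gamma-1 .$$

The profile is as follows. Everybody uses $\hat a$ until the first time $t_k$ at which somebody fails a test. Let $j$ be the least index of a player who fails then. From that time on, player $j$ uses zero input. The other players are assigned the offsets $z_l$ in order, and use
$$a_l=-\Lambda\,\frac{d_l}{1+|d_l|}.$$
Here $d_l$ is the continuous lift to $\mathbb R^n$ of $x_l-x_j-z_l$ that starts in $[0,1)^n$.

Itô's formula for $(1+|d_l|^2)^{1/2}$ gives $E\int_{t_k}^T\min\{|d_l|^2,1\}\,dt\le C/\Lambda$, uniformly in the configuration at $t_k$. By continuity of $G$, we can fix $\Lambda=\Lambda(N,\varepsilon)$, independent of $\zeta$, such that after a first failure at $t_k$,
$$E\Big[\exp\Big(-\int_{t_k}^TG[\mu_t](x_j)\,dt\Big)\,\Big|\,\mathcal F_{t_k}\Big]\le2e^{-(T-t_K)(\Gamma-1)}.\tag{4.3}$$

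**Step 4: the Nash error.** Below, $o(1)$ refers to $\zeta\to0$ with $N,\varepsilon,\Lambda$ fixed. Fix $i$, and put
$$\Xi=\int_0^T(G[\mu_t]-G[m_t])(x_i)\,dt,\qquad\mathcal C=\mathcal C_m(x_i)+\Xi,\qquad\bar\Xi=E_{R^{\otimes N}}\Xi .$$
Thus $\mathcal C$ is the total state cost of player $i$. The law of the profile agrees with $R^{\otimes N}$ until the first failure. A failure has probability $o(1)$, and the costs after it are bounded independently of $\zeta$. By (4.2),
$$J_i(a)\le J_*+\bar\Xi+o(1).\tag{4.4}$$

Let $P^0$ be the law when player $i$ always uses zero input and the others follow the profile. Any deviation of player $i$, with law $Q$, costs $H(Q|P^0)+E_Q\mathcal C$. Since $x_i(0)$ has law $m_0$ under $Q$, inequality (1.1) bounds this cost below by
$$J_*-\log E_{P^0}\big[e^{-\mathcal C}/Z(x_i(0))\big].\tag{4.5}$$
The integrand is at most $Ce^{\kappa\Gamma/2}$. We split the expectation into three events.

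- *Nobody fails.* Here $P^0$ agrees with the product of $R^0$ for player $i$ and $R$ for the others. Since $1_A\le W+1_{A\cap\{W<1\}}$, the contribution is at most $E_{R^{\otimes N}}e^{-\Xi}+o(1)$.
- *Another player is among the first to fail.* This has probability at most $NR(A^c)$, so it contributes $o(1)$.
- *Player $i$ alone fails first.* By (4.1) and (4.3), the contribution is at most $Ce^{-(T-t_K-\kappa/2)\Gamma}$.

Under $R^{\otimes N}$, the variable $Y=\int_0^T\|\mu_t-m_t\|_*dt$ has mean at most $CN^{-1/2}$. McDiarmid's inequality then gives $Ee^{cNY^2}\le C$. Also $|\Xi|\le\varepsilon^{-C}Y$ by (2.1). For small $\beta$ we conclude that $|\bar\Xi|\le1$ and
$$Ee^{-(\Xi-\bar\Xi)}\le1+E\big[(\Xi-\bar\Xi)^2e^{|\Xi-\bar\Xi|}\big]\le1+\varepsilon^{-C}/N .$$
Subtracting (4.5) from (4.4) now yields
$$\mathcal E(a)\le\varepsilon^{-C}/N+Ce^{-(T-t_K-\kappa/2)\Gamma}+o(1).$$
The required bound follows by taking $\varepsilon_0$ small and then $\zeta$ small.

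**Step 5: the distributions.** If nobody fails, $\mu_{t_k}$ is within $\kappa/2$ in $\mathbf d_1$ of the empirical measure of the points $X_k(x_i(0))$. These points are independent with law $\varrho_k$, and $N\ge\varepsilon_0^{-1/\beta}$. The law of large numbers completes the proof. ∎

### 4.2 The weighted empirical measure

Fix a profile and a solution $(v,m)$ of the local or the mollified MFG on $[t_0,T]$. We use two kinds of start.

- **(S1)** We have $t_0=0$, and $m$ starts from $m_0$.
- **(S2)** We condition on the history up to $t_0$, or start the game there from a fixed configuration. The pair $(v,m)$ is the mollified solution started from $\mu_{t_0}$.

In both cases the states at time $t_0$ are independent, and the average of their laws is $m_{t_0}$.

Put $\alpha_i=a_i+\nabla v(x_i,t)$. By (2.3), for any input of player $i$,
$$d\,v(x_i,t)=\big\{\tfrac12|\alpha_i|^2-\tfrac12|a_i|^2-h(x_i)-g_t(x_i)\big\}dt+\nabla v\cdot dw_i.\tag{4.6}$$
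Let $P$ be the law of the profile, with expectation $E$. Let $Q_i$ be the law when player $i$ alone switches to $-\nabla v$ at time $t_0$. Its density process with respect to $P$ is
$$D^i_t=\exp\Big(-\int_{t_0}^t\alpha_i\cdot dw_i-\frac12\int_{t_0}^t|\alpha_i|^2ds\Big).$$
For $M>1$, let $\sigma_i$ be the first time that $D^i$ reaches $M$, with $\sigma_i=\infty$ if it never does. For every stopping time $\rho\le T$,
$$Q_i(\sigma_i\le\rho)=M\,P(\sigma_i\le\rho).\tag{4.7}$$

Let $S_{s,t}$ be the transition operator of $\mathcal L=\frac12\Delta+(f-\nabla v)\cdot\nabla$. Define a random measure $\nu_t$ by
$$\langle\nu_t,\varphi\rangle=\frac1N\sum_iD^i_{t\wedge\sigma_i}\,(S_{t\wedge\sigma_i,t}\varphi)(x_i(t\wedge\sigma_i)).$$
It is the sum of
$$\nu_t^0=\frac1N\sum_i1_{\{\sigma_i>t\}}D^i_t\,\delta_{x_i(t)}$$
and a nonnegative measure of mass $\frac MN\#\{i:\sigma_i\le t\}$. If all the $\alpha_i$ vanish, then $\nu_t=\mu_t$.

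**Proposition 4.1.** For every profile,
$$E\|\nu_t-m_t\|_*^2\le\frac{CM}N,\qquad E\sup_t\|\nu_t-m_t\|_*^2\le\frac{\varepsilon^{-C}M^2}{\sqrt N}.$$

*Proof.* For smooth $\varphi$, Itô's formula shows that $s\mapsto D^i_s(S_{s,t}\varphi)(x_i(s))$ is a martingale driven by $w_i$ alone. The initial values of these $N$ martingales are independent, and their means have average $\langle m_t,\varphi\rangle$. Their values at $t\wedge\sigma_i$ are therefore uncorrelated. Each has second moment at most $M\|\varphi\|_\infty^2$. Hence
$$E|\langle\nu_t-m_t,\varphi\rangle|^2\le M\|\varphi\|_\infty^2/N .$$
Summing over Fourier modes proves the first bound.

Next take $\varphi=e^{2\pi\mathrm i\xi\cdot x}$ and $Y_t=\langle\nu_t-m_t,\varphi\rangle$. Then $|Y_t|\le2M$, and
$$dY_t=\langle\nu_t-m_t,\mathcal L\varphi\rangle\,dt+\frac1N\sum_i1_{\{t<\sigma_i\}}D^i_t\{\nabla\varphi(x_i)-\varphi(x_i)\alpha_i\}\cdot dw_i .$$
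The drift is at most $\varepsilon^{-C}M(1+|\xi|^2)$ in modulus. Since $E\int_{t_0}^{T\wedge\sigma_i}|D^i\alpha_i|^2dt\le M$, the martingale part has second moment at most $CM(1+|\xi|^2)/N$. Apply Itô's formula to $|Y_t|^2$, and use Doob's inequality and $E|Y_t|\le(M/N)^{1/2}$. This gives
$$E\sup_t|Y_t|^2\le\varepsilon^{-C}M^2(1+|\xi|^2)N^{-1/2}.$$
Summing over $\xi$ proves the second bound. ∎

### 4.3 Convergence of approximate equilibria

*Proof of Theorem 3.2.* For (3.1) we use (S1) with $(\bar v,\bar m)$. For (3.2) we use (S2), applying Proposition 4.1 conditionally on the history up to $t_0$. Set
$$\delta=\mathcal E(a),\quad L=(T-t_0)\Gamma,\quad M=2e^{L+1},\quad\Phi_i=\int_{t_0}^T(G[\mu_t]-g_t)(x_i)\,dt .$$
Suppose that player $i$ changes her strategy only after $t_0$, and let $P'$ be the resulting law. By (4.6), her cost is $H(P'|Q_i)+E_{P'}\Phi_i$ plus a constant that does not depend on the change.

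We test the Nash condition with the mixture
$$P'=(1-M^{-1})P+M^{-1}Q_i .$$
It is obtained by replacing $\alpha_i$ with $\alpha_i(M-1)/(M-1+D^i)$, which defines a closed-loop strategy. Expanding the logarithms gives
$$(1-M^{-1})H(P|Q_i)=H(P'|Q_i)+(1-M^{-1})H(P|P')+M^{-1}H(Q_i|P').$$
The deviation gains at most $\delta$. Dropping $H(P|P')\ge0$ and multiplying by $M$, we obtain
$$H(P|Q_i)+E\Phi_i\le E_{Q_i}\Phi_i-H(Q_i|P')+M\delta.\tag{4.8}$$

Let $\pi_i=Q_i(\sigma_i\le T)$. By (4.7), $P'(\sigma_i\le T)\le2\pi_i/M$. Thus (1.2) gives
$$H(Q_i|P')\ge\pi_i\{\log(M/2)-1\}=\pi_iL .$$
On the other hand, $G\le\Gamma$ gives
$$E_{Q_i}\int_{t_0}^TG[\mu_t](x_i)\,dt\le E\int_{t_0}^T1_{\{\sigma_i>t\}}D^i_t\,G[\mu_t](x_i)\,dt+\pi_iL .$$
The two terms $\pi_iL$ cancel in (4.8).

Now average over $i$. We have $\nu^0_t\le\nu_t$, $G\ge0$ and $N^{-1}\sum_iE_{Q_i}g_t(x_i)=E\langle m_t,g_t\rangle$. It follows that
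$$\frac1{2N}\sum_iE\int_{t_0}^T|\alpha_i|^2dt+E\int_{t_0}^T\langle\mu_t-m_t,G[\mu_t]-g_t\rangle dt\le E\int_{t_0}^T\langle\nu_t-m_t,G[\mu_t]\rangle dt+M\delta .$$
By (2.2), the second term on the left is nonnegative in the mollified case. In the local case it is at least $-C\varepsilon$, by (2.2) and (2.4). By (2.1) and Proposition 4.1, the right side is at most $\varepsilon^{-C}(M/N)^{1/2}+M\delta$. ∎

*Proof of Corollary 3.1.* If $T-t_0<\tau$, then $e^{(T-t_0)\Gamma}\delta_N\to0$. In particular $e^{(T-t_0)\Gamma}/N\le N^{\theta-1}$ for large $N$. For small $\beta$, Theorem 3.2 gives statements 1 and 2.

For statement 3, fix $\kappa<T-t_K-\tau$. For small $\beta$, both terms of the Nash error in Theorem 3.1 are $o(\delta_N)$. It remains to let $\kappa\to0$ sufficiently slowly. ∎

### 4.4 Convergence of exact equilibria

Theorem 3.2 gives no information when $T\Gamma>\log N$. We therefore stop the game as soon as the population leaves a small neighborhood of the mean field flow. The stopped game has bounded relative costs, provided that $u_i$ is already close to $U$ at later times.

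Fix a classical solution of (3.3), and define
$$\omega(t)=\max_i\sup_{s\ge t,\ \mathbf x}|u_i(\mathbf x,s)-U(x_i,s,\mu_{\mathbf x})| .$$
By (2.1) and (2.5), we can fix $r=\varepsilon^{C_1}$ such that $\|\mu-\mu'\|_*\le r$ implies
$$T\|G[\mu]-G[\mu']\|_\infty\le1,\qquad\|U(\cdot,t,\mu)-U(\cdot,t,\mu')\|_\infty\le1.\tag{4.9}$$
We use the notation of Section 4.2 for the profile $a^*$ and the mollified MFG, with either kind of start and $t_0<T$. Put
$$\rho=\inf\{t\ge t_0:\|\mu_t-m_t\|_*\ge r\}\wedge T,\qquad\mathcal I=\frac1{2N}\sum_iE\int_{t_0}^\rho|\alpha_i|^2dt,$$
and let $\Theta_i(t)=u_i(\mathbf x(t),t)-v(x_i(t),t)$.

**Proposition 4.2.** There are $c_0\in(0,1]$ and $\beta>0$ such that, if $\varepsilon\ge N^{-\beta}$ and $\omega(t_0)\le c_0r^2$, then
$$\mathcal I+P(\rho<T)+\max_i\big|E[\Theta_i(t_0)1_{\{\rho>t_0\}}]\big|\le\varepsilon^{-C}N^{-1/12}.$$

*Proof.* Write $\omega=\omega(t_0)$ and $B=\{\rho<T\}$. Define random functions on $\Omega$ by
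$$F_t=(G[\mu_t]-G[m_t])1_{\{t<\rho\}},\qquad\Psi=\{U(\cdot,\rho,\mu_\rho)-U(\cdot,\rho,m_\rho)\}1_{\{\rho>t_0\}},$$
and put
$$\Phi_i=\int_{t_0}^TF_t(x_i)\,dt+\Theta_i(\rho)1_{\{\rho>t_0\}} .$$
The last term differs from $\Psi(x_i(\rho))$ by at most $\omega1_B$. By (4.9), we have $T\|F_t\|_\infty\le1$, $\|\Psi\|_\infty\le1$ and $|\Phi_i|\le3$.

By (3.3) and (4.6), the drift of $\Theta_i$ before $\rho$ is $-\frac12|\alpha_i|^2-F_t(x_i)$ under $P$. Under $Q_i$ it is $\frac12|\alpha_i|^2-F_t(x_i)$, where $\alpha_i$ still denotes $a_i^*+\nabla v$. Therefore
$$E[\Theta_i(t_0)1_{\{\rho>t_0\}}]=E\Phi_i+H_\rho(P|Q_i)=E_{Q_i}\Phi_i-H_\rho(Q_i|P).\tag{4.10}$$

**Step 1: monotonicity.** Take $M=e^6$. Let $\pi_i=Q_i(\sigma_i\le\rho)$, with average $\bar\pi$. By (1.2) and (4.7),
$$H_\rho(Q_i|P)\ge5\pi_i .$$
The part of $\Phi_i$ incurred at or after $\sigma_i$ contributes at most $3\pi_i$ to $E_{Q_i}\Phi_i$. Changing measure in the remaining part gives
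$$\frac1N\sum_iE_{Q_i}\Phi_i\le E\Big[\int_{t_0}^T\langle\nu^0_t,F_t\rangle dt+\langle\nu^0_\rho,\Psi\rangle\Big]+M\omega P(B)+3\bar\pi .$$
The mass of $\nu_t-\nu_t^0$ is nondecreasing in $t$, and its mean at time $\rho$ is $\bar\pi$. Replacing $\nu^0$ by $\nu$ thus costs at most $2\bar\pi$.

Next, (2.2) and (2.6) give $\langle\mu_t-m_t,F_t\rangle\ge0$ and $\langle\mu_\rho-m_\rho,\Psi\rangle\ge0$. Hence
$$\frac1N\sum_iE\Phi_i\ge E\Big[\int_{t_0}^T\langle m_t,F_t\rangle dt+\langle m_\rho,\Psi\rangle\Big]-\omega P(B).$$
The average of $H_\rho(P|Q_i)$ is $\mathcal I$. When we insert these bounds into the average of (4.10), the terms in $\bar\pi$ cancel. By (2.1), (2.5) and Proposition 4.1,
$$\mathcal I\le\varepsilon^{-C}E\sup_t\|\nu_t-m_t\|_*+C\omega P(B)\le\varepsilon^{-C}N^{-1/4}+C\omega P(B).\tag{4.11}$$

**Step 2: the exit probability.** Let $\mathbf R$ be the product law under which every player uses $-\nabla v$. Then $H_\rho(P|\mathbf R)=N\mathcal I$. Proposition 4.1, applied to that profile, gives
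$$E_{\mathbf R}\sup_{t\le T}\|\mu_t-m_t\|_*\le\varepsilon^{-C}N^{-1/4}.$$
Choose $\beta$ so small that the right side is at most $\frac12N^{-1/12}$, and that $N^{-1/12}<r$.

Let $X=\sup_{t\le\rho}\|\mu_t-m_t\|_*$. For $s\ge N^{-1/12}$, McDiarmid's inequality for the supremum over $[t_0,T]$ gives $\mathbf R(X\ge s)\le e^{-cNs^2}$. By (1.2),
$$P(X\ge s)\le C(\mathcal I+N^{-1})/s^2.\tag{4.12}$$
Since $B\subset\{X\ge r\}$, the last term of (4.11) is at most $Cc_0(\mathcal I+N^{-1})$. For small $c_0$ it can be absorbed, and we obtain $\mathcal I\le\varepsilon^{-C}N^{-1/4}$. Using (4.12) again,
$$P(B)\le P(X\ge N^{-1/12})\le\varepsilon^{-C}N^{-1/12}.$$

**Step 3: the individual values.** On $\{X<N^{-1/12}\}$ we have $\rho=T$ and $\Theta_i(\rho)=0$, so $|\Phi_i|\le\varepsilon^{-C}N^{-1/12}$ by (2.1). Consequently $E|\Phi_i|\le\varepsilon^{-C}N^{-1/12}$. Finally, (4.10), (1.1) and $|\Phi_i|\le3$ give
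$$E\Phi_i\le E[\Theta_i(t_0)1_{\{\rho>t_0\}}]\le\log Ee^{\Phi_i}\le CE|\Phi_i| .\qquad∎$$

*Proof of Theorem 3.3.* Suppose that $\omega(t)\le c_0r^2$. Start the game from any configuration $\mathbf x$ at any time $t_0\in[t,T)$, as in (S2). Then $\rho>t_0$, and
$$\Theta_i(t_0)=u_i(\mathbf x,t_0)-U(x_i,t_0,\mu_{\mathbf x}).$$
After decreasing $\beta$, Proposition 4.2 yields
$$\omega(t)\le\varepsilon^{-C}N^{-1/12}\le N^{-1/13}\le\tfrac12c_0r^2 .$$
The function $\omega$ is continuous and $\omega(T)=0$. It therefore never reaches $c_0r^2$, which proves the first estimate.

Now apply Proposition 4.2 with (S1), so that $v=v^{0,m_0}$. The state costs are bounded below and $|u_i|\le\varepsilon^{-C}$. Hence
$$E\int_\rho^T\tfrac12|a_i^*|^2dt\le E\big[(u_i(\mathbf x(\rho),\rho)+C)1_B\big]\le\varepsilon^{-C}P(B).$$
Together with $|\nabla v|\le\varepsilon^{-C}$, this gives
$$\frac1NH(P|\mathbf R)=\frac1{2N}\sum_iE\int_0^T|a_i^*+\nabla v|^2dt\le\varepsilon^{-C}N^{-1/12}.$$
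By superadditivity of entropy and Pinsker's inequality, the one-player marginals of $P$ and $\mathbf R$ are on average within $\varepsilon^{-C}N^{-1/24}$ in total variation.

The path functional $\int_0^T|\nabla v-\nabla\bar v|^2(x(t),t)\,dt$ is bounded by $\varepsilon^{-C}$. By (2.7), its mean under $\mathbf R$ is at most $C\varepsilon$. Therefore
$$\mathcal D(a^*)\le C\varepsilon+\varepsilon^{-C}N^{-1/24},$$
and the right side is at most $C\varepsilon$ for small $\beta$. ∎

## 5. Examples

**Example 5.1 (capped congestion).** Let $\gamma(m)=L_1\min\{m,L_2\}$, the congestion term used in [1]. Then $\Gamma\le L_1L_2$. By (3.1), all closed-loop profiles with vanishing Nash error converge to the local MFG, provided that $\varepsilon\to0$ and $\varepsilon\ge N^{-\beta}$ with $\beta$ small. Theorem 3.1 shows that this is false without the cap.

**Example 5.2 (linear congestion).** Let $\gamma(m)=m$, so that $\Gamma=\varepsilon^{-n}\|\eta\|_{L^2}^2$. Take $\varepsilon=(s\log N)^{-1/n}$ and $\theta\in(0,1)$. If $sT\|\eta\|_{L^2}^2<\theta$, all $N^{-\theta}$-Nash equilibria converge to the local MFG. If $sT\|\eta\|_{L^2}^2>\theta$, some do not.

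**Example 5.3 (polynomial range).** Let $\gamma(m)=m^p$ with $p\ge1$, let $\theta\in(0,1)$, and take $\varepsilon=N^{-\beta}$ with $\beta$ small. For $\delta_N=N^{-\theta}$ we have $\tau=0$. The exact equilibrium satisfies $\mathcal D(a^*)\le CN^{-\beta}$. The same game has $N^{-\theta}$-Nash equilibria in which the congestion-averse population concentrates at any chosen point at any chosen time in $(0,T)$.

## 6. Conclusion

For linearly solvable games with nondegenerate noise and unbounded monotone congestion, exact and approximate equilibria can have entirely different limits. When $\varepsilon\to0$ no faster than a small power of $1/N$, the exact feedback equilibrium converges to the local MFG. Equilibria with a vanishing Nash error $\delta\ge N^{-\theta}$ are forced to follow mean field play only during the last $\Gamma^{-1}\log(1/\delta)$ units of time.

We have not optimized $\beta$. The transition for Nash errors below $1/N$ and the case of degenerate noise are not settled here.

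## Appendix

Let $(v,m)$ and $(v',m')$ solve (2.3) on $[t,T]$ with couplings $g$ and $g'$. Differentiating $\langle m-m',v-v'\rangle$ gives the Lasry–Lions identity [2]:
$$\langle m_t-m_t',(v-v')(\cdot,t)\rangle=\int_t^T\Big\{\langle m_s-m_s',g_s-g_s'\rangle+\tfrac12\langle m_s+m_s',|\nabla v-\nabla v'|^2\rangle\Big\}ds.\tag{A.1}$$

### Proof of Proposition 2.1

Replace $\gamma$ by the bounded function $\gamma_\ell(m)=\gamma(\min\{m,\ell\})$. As in [1, 3], the variables $\psi=e^{-v}$ and $\tilde\psi=m/\psi$ satisfy
$$\partial_t\psi=-\tfrac12\Delta\psi-f\cdot\nabla\psi+\{h+\gamma_\ell(\psi\tilde\psi)\}\psi,$$
$$\partial_t\tilde\psi=\tfrac12\Delta\tilde\psi-\nabla\cdot(f\tilde\psi)-\{h+\gamma_\ell(\psi\tilde\psi)\}\tilde\psi,$$
with $\psi(\cdot,T)=e^{-v_T}$ and $\tilde\psi(\cdot,0)=m_0/\psi(\cdot,0)$. The coupling is bounded and Lipschitz. Linear parabolic estimates and Schauder's fixed-point theorem therefore give a positive solution in $C^{2+\alpha,1+\alpha/2}$.

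Let $y(t)=\min\psi(\cdot,t)$ and $z(t)=\max\tilde\psi(\cdot,t)$. Evaluating the equations at the extremal points gives, for almost every $t$,
$$y'\le\{C+\gamma_\ell(yz)\}y,\qquad z'\le\{C-\gamma_\ell(yz)\}z .$$
Since $y(0)z(0)\le\max m_0$, we obtain $yz\le C$ independently of $\ell$. Then $y'\le Cy$, so $y\ge c$ and $z\le C$. Also $\psi\le C$, because $\gamma_\ell\ge0$. Thus $m\le C$, and the truncation is inactive for large $\ell$. Uniqueness follows from (A.1). ∎

### Proof of Proposition 2.2

Existence follows from Schauder's theorem applied to the flow $m$, as usual for a smoothing coupling [2, 5]. Comparing two starting points under the same input gives $|v|+|\nabla v|\le\varepsilon^{-C}$.

Rescale space by $\Lambda$ and time by $\Lambda^2$, where $\Lambda$ is a large power of $1/\varepsilon$. In the rescaled equation, the gradient of the solution is bounded by a constant. So are the drift, the source and the required spatial derivatives of the data. Heat-equation estimates on time intervals of unit length then bound the spatial derivatives of orders $2$ to $n+2$. Scaling back proves the first bound in (2.5).

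Identity (A.1) and (2.2) give (2.6) and
$$\int_t^T\|G[m_s]-G[m_s']\|_\infty^2ds\le\varepsilon^{-C}\|\mu-\mu'\|_* .$$
The maximum principle then gives the second bound in (2.5). This implies uniqueness, hence the flow property, and then the continuity of $U$. Finally, (2.7) follows by applying (A.1) to $(v^{0,m_0},m^{0,m_0})$ and $(\bar v,\bar m)$, and using (2.2) and (2.4). ∎
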